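# A Short Proof of Logarithmic Regret for Projection-free Online Learning with Privacy Expiration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lou and Cheung stated that strongly convex online optimization over a polytope admits window differential privacy and $O(\ln T)$ regret with one linear optimization per round. We give a short, self-contained proof of these guarantees, with explicit constants and the stated dependence on dimension, window size, privacy and confidence. The oracle query has to be repaired, because the algorithm as printed can have linear regret. We aim the oracle at a moving average of the private targets and take a second moving average as its radius. A single telescoping sum then bounds the regret for every realization of the noise. The proof needs no regularizer, accuracy schedule, union bound over rounds or composition theorem. For Gaussian noise it also improves the window dependence from $\log^{1.5}W$ to $\log W$.**

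***Index Terms*—Online Convex Optimization, Differential Privacy, Privacy Expiration, Conditional Gradient**

## I. Introduction

An online learner publishes a decision after every record it receives, and each decision can reveal something about earlier records. In constrained online convex optimization (COCO), the decisions must also lie in a convex set, onto which projection may be expensive. It is therefore natural to ask for a learner that is private, uses only linear optimization, and has small regret.

For strongly convex losses, Follow The Approximate Leader (FTAL) [3] has logarithmic regret. Thakurta and Smith [4] made it private by passing its gradient sums through the tree mechanism [5], [6]. Bolot et al. [7] introduced a window version of that mechanism, which protects only the latest $W$ records. Andersson et al. [8] later treated gradual expiration of privacy.

Garber and Hazan [2] obtained nonprivate logarithmic regret on polytopes with one call per round to a *local* linear oracle. Their proof is the closest predecessor of ours. It regularizes the leader, prescribes an accuracy for each round, and verifies this schedule by induction. For general convex losses, Ene et al. [9] gave a private projection-free bandit method, and Weibel et al. [10] gave a potential-based analysis of online Frank–Wolfe. Both have regret of order about $T^{3/4}$.

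Lou and Cheung [1] combined the local oracle with the window tree mechanism. Their main result, Theorems 5–7 of [1], asserts window privacy and the following regret bounds, with probability $1-\beta$ at any $T\ge W$. Under window $\epsilon$-privacy the bound is

$$O\Big(\frac{d(L+\mu D)^2\log_2^{1.5}W\,\ln(d/\beta)\,\ln T}{\mu\epsilon}\Big),\tag{1}$$

and under window $(\epsilon,\delta)$-privacy it is

$$O\Big(\max\Big\{\sqrt d\,\epsilon,\ \log_2^{1.5}W\,\ln\tfrac1\delta\,\sqrt{\ln\tfrac1\beta}\Big\}\frac{\sqrt d(L+\mu D)^2\ln T}{\mu\epsilon}\Big).\tag{2}$$

Their oracle radii are fixed in advance, as in [2], so they have to anticipate unbounded noise in every round. We compute the radius from the private sums themselves. It is then always large enough, and the optimization argument becomes deterministic.

**Contributions.** 1) We prove window privacy together with (1) and (2), using the hypotheses, window tree mechanism, step size and single oracle call per round of [1]. No lemma of [1] or [2] is invoked. 2) We reduce the privacy term of (2) by a factor of order $\sqrt{\log W\ln(1/\delta)}$. 3) We show that (1) and (2) fail for Algorithm 2 of [1] as printed, and still fail if only its search direction is corrected. The theorem is therefore proved for a repaired algorithm. All proofs are in the Appendix.

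## II. Background

### A. Problem Setup

Let $\mathcal P\subset\mathbb R^d$ be compact and convex with diameter $D$. Norms are Euclidean, $\Pi$ denotes projection onto $\mathcal P$, and $H_T=\sum_{t\le T}1/t\le1+\ln T$.

In round $t$ the learner plays $x_t\in\mathcal P$ and receives a loss $f_t$. The losses are $L$-Lipschitz and $\mu$-strongly convex, so for $x,y\in\mathcal P$,

$$\|\nabla f_t(x)\|\le L,\qquad f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\tfrac\mu2\|y-x\|^2.$$

Gradients are taken within the affine hull of $\mathcal P$. A fixed choice of subgradients satisfying these inequalities works equally well.

**Definition 1** (Regret). $\ \mathrm{Regret}(T)=\sum_{t\le T}f_t(x_t)-\min_{x\in\mathcal P}\sum_{t\le T}f_t(x)$.

### B. Differential Privacy and Privacy Expiration

**Definition 2** (Window Differential Privacy [7], [1]). An algorithm is *window $(\epsilon,\delta)$-DP* with window size $W$ if the following holds for every $T$. Whenever two loss sequences differ only at one index $i$ with $T-W<i\le T$, the corresponding outputs $X=(x_2,\dots,x_{T+1})$ and $X'$ satisfy

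$$\Pr[X\in\mathcal O]\le e^\epsilon\Pr[X'\in\mathcal O]+\delta$$

for all events $\mathcal O$. The case $\delta=0$ is called *window $\epsilon$-DP*.

### C. Follow The Approximate Leader

FTAL projects onto $\mathcal P$ the point $q_t$, which we call the *target*:

$$g_t=\sum_{s\le t}\nabla f_s(x_s),\qquad q_t=\frac1t\Big(\sum_{s\le t}x_s-\frac{g_t}\mu\Big),\qquad q_0=x_1.$$

The following is a form of the classical be-the-leader argument [11], [3].

**Lemma 1.** For any decisions $x_1,\dots,x_T\in\mathcal P$,

$$\mathrm{Regret}(T)\le L\sum_{t\le T}\|x_t-\Pi q_t\|,\qquad \sum_{t\le T}\|q_t-q_{t-1}\|\le\frac{(2L+\mu D)H_T}{\mu}.$$

## III. Proposed Method

We describe the private sums first, then the easy case in which projection is available, and finally the projection-free method. Table I compares the bounds, suppressing $L,\mu,D$, the geometry constant and logarithms of $1/\beta$, $1/\delta$ and $d$.

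**TABLE I. Methods using one local linear oracle call per round**

| Method | Privacy | Regret |
|---|---|---|
| [2] | none | $d^2+d\ln T$ |
| [1], as stated | window $\epsilon$-DP | $\epsilon^{-1}d\log^{1.5}W\ln T$ |
| [1], as stated | window $(\epsilon,\delta)$-DP | $(d+\epsilon^{-1}\sqrt d\log^{1.5}W)\ln T$ |
| Theorem 2, $\epsilon\le1$ | window $\epsilon$-DP | $\epsilon^{-1}d\log^{1.5}W\ln T$ |
| Theorem 3, $\epsilon\le1$ | window $(\epsilon,\delta)$-DP | $(d+\epsilon^{-1}\sqrt d\log W)\ln T$ |

### A. A Mini-example for the Window Tree Mechanism

Take $W=4$. The mechanism cuts the current window into dyadic intervals and adds one noise vector for each interval. At time 6 the intervals are $\{3,4\},\{5,6\}$, and at time 7 they are $\{4\},\{5,6\},\{7\}$. While the fifth gradient is in the window, it is always accompanied by the noise of $\{5\}$, $\{5,6\}$ or $\{5,\dots,8\}$. None of these three vectors is used before time 5. Protecting that gradient therefore amounts to protecting three independently perturbed copies of one fixed vector.

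### B. Window Tree Mechanism for Private Gradient Summation

Put $m=\lfloor\log_2W\rfloor+1$. A *node* is an interval $\{(j-1)2^k+1,\dots,j2^k\}$ with $j\ge1$ and $0\le k<m$. Every index lies in exactly $m$ nodes.

Let $\mathcal D_t$ be the partition of the window $\{\max(1,t-W+1),\dots,t\}$ into maximal nodes. It has at most two nodes of each length, since the middle one of any three could be merged with its sibling. Hence $|\mathcal D_t|\le2m$. The mechanism gives each node $I$ an independent noise vector $n_I$ and returns

$$\hat g_t=g_t+z_t,\qquad z_t=\sum_{I\in\mathcal D_t}n_I .$$

For $\epsilon>0$ and $0<\delta<1$, there are two choices of noise.

*1) Gamma perturbation (Option I).* The density of $n_I$ is proportional to $e^{-\|n\|/\theta}$, where $\theta=2Lm/\epsilon$. Thus $\|n_I\|\sim\Gamma(d,\theta)$.

*2) Gaussian perturbation (Option II).* Here $n_I\sim\mathcal N(0,\sigma^2\mathbb I_d)$, where $\sigma=2L\sqrt{2m(\epsilon+\ln(1/\delta))}/\epsilon$.

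We calibrate to sensitivity $2L$ in place of the $L+\mu D$ of [1], because two admissible gradients can differ by nearly $2L$ when $\mu D$ is small.

**Lemma 2** (privacy). Suppose $x_1$ is fixed and each $x_{t+1}$ is a function of $\hat g_1,\dots,\hat g_t$. Then the decisions are window $\epsilon$-DP under Option I and window $(\epsilon,\delta)$-DP under Option II.

The regret will depend on the noise only through the weighted average

$$Z_T=\frac1{H_T}\sum_{t\le T}\frac{\|z_t\|}t .$$

**Lemma 3** (utility). For $T\ge1$ and $0<\beta<1$, with probability at least $1-\beta$,

$$Z_T\le2\theta d\sqrt m\,\ln(4/\beta)\quad\text{(Option I)},\qquad Z_T\le\sigma\sqrt{8md\ln(4/\beta)}\quad\text{(Option II)}.$$

### C. Window Differentially Private COCO with Projection

Define the private target

$$\hat q_t=\frac1t\Big(\sum_{s\le t}x_s-\frac{\hat g_t}\mu\Big)=q_t-\frac{z_t}{\mu t},\qquad \hat q_0=x_1.\tag{3}$$

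If the learner plays $x_{t+1}=\Pi\hat q_t$, then $\|x_t-\Pi q_t\|\le\|\hat q_{t-1}-q_{t-1}\|+\|q_t-q_{t-1}\|$. Lemma 1 gives

$$\mathrm{Regret}(T)\le\frac{LH_T}\mu\big(2L+\mu D+Z_T\big).\tag{4}$$

We now reproduce (4) without projecting, while losing only an absolute constant on $Z_T$.

### D. Window Differentially Private COCO with Linear Oracle

The oracle hypothesis is the same as Assumption 1 of [1].

**Assumption 1.** There is $\rho\ge1$ such that, for $x\in\mathcal P$, $r\ge0$ and $g\in\mathbb R^d$, the point $p=\mathcal{LLOO}(x,r,g)\in\mathcal P$ satisfies:

1. $\langle p,g\rangle\le\langle u,g\rangle$ for all $u\in\mathcal P$ with $\|u-x\|\le r$;
2. $\|p-x\|\le\rho r$.

For $r=0$ the oracle simply returns $x$. On a polytope, Garber and Hazan [2] implement it with one linear optimization, keeping $x$ as a convex combination of vertices. Their parameter is $\rho=c\sqrt d$, where $c$ is a geometry constant of $\mathcal P$.

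> **Algorithm 1** Window private COCO with an averaged target
>
> **Input:** $x_1\in\mathcal P$, $W,\mu,L,\rho$, and $\epsilon$ or $(\epsilon,\delta)$.
>
> **Initialize:** $\alpha=1/(5\rho^2)$, $\ \gamma=2\alpha/5$, $\ y_1=x_1$, $\ r_1=0$.
>
> **For** $t=1,2,\dots$:
>
> 1. Obtain $\hat g_t$ by Option I or II, and form $\hat q_t$ by (3).
> 2. Output $x_{t+1}=(1-\alpha)x_t+\alpha\,\mathcal{LLOO}(x_t,r_t,x_t-y_t)$.
> 3. Set $y_{t+1}=(1-\gamma)y_t+\gamma\hat q_t$.
> 4. Set $r_{t+1}=(1-\gamma)r_t+\gamma\|\hat q_t-y_t\|$.

**Privacy Guarantee:** The algorithm sees the losses only through $\hat g_t$, so Lemma 2 gives the following.

**Theorem 1** (window privacy). Algorithm 1 is window $\epsilon$-DP under Option I and window $(\epsilon,\delta)$-DP under Option II, with window size $W$.

**Regret Analysis:** We measure how well $x\in\mathcal P$ approximates the projection of $y\in\mathbb R^d$ by

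$$\Delta(x,y)=\sqrt{\|x-y\|^2-\|\Pi y-y\|^2}.$$

**Lemma 4.** For $x\in\mathcal P$ and $y,y'\in\mathbb R^d$:

- (a) $\|x-\Pi y\|\le\Delta(x,y)$.
- (b) $\Delta(x,y')\le\Delta(x,y)+\|y-y'\|$.
- (c) If $\Delta(x,y)\le r$ and $p=\mathcal{LLOO}(x,r,x-y)$, then $\Delta(x+\alpha(p-x),y)\le(1-\gamma)r$.

Part (c) is the contraction step of [2], specialized to a squared distance. Parts (b) and (c) explain Step 4: the radius shrinks by the guaranteed factor and grows by the distance that $y_t$ moves.

**Lemma 5** (regret for arbitrary noise). For every $T$ and every realization of the noise, Algorithm 1 satisfies

$$\mathrm{Regret}(T)\le\frac{LH_T}\mu\Big(25\rho^2(2L+\mu D)+3Z_T\Big).$$

Substituting Lemma 3 and the values of $\theta$ and $\sigma$ gives both regret theorems, for every $T\ge1$ and $0<\beta<1$.

**Theorem 2** (regret with window $\epsilon$-DP). Under Option I, with probability at least $1-\beta$,

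$$\mathrm{Regret}(T)\le\frac{LH_T}\mu\Big(25\rho^2(2L+\mu D)+\frac{12Ld\,m^{3/2}\ln(4/\beta)}\epsilon\Big).$$

**Theorem 3** (regret with window $(\epsilon,\delta)$-DP). Under Option II, with probability at least $1-\beta$,

$$\mathrm{Regret}(T)\le\frac{LH_T}\mu\Big(25\rho^2(2L+\mu D)+\frac{24Lm\sqrt{d\,(\epsilon+\ln(1/\delta))\ln(4/\beta)}}\epsilon\Big).$$

**Discussion:** Bounds (1) and (2) treat $c$ as a constant, and the noise mechanisms of [1] are stated for $\epsilon<1$. Take also $T\ge W\ge2$ and $\beta,\delta\le1/2$, so that the logarithms in those bounds stay away from zero. Then

$$\rho^2=O(d),\quad m\le2\log_2W,\quad \ln\tfrac4\beta\le3\ln\tfrac1\beta,\quad \epsilon+\ln\tfrac1\delta=O(\ln\tfrac1\delta).$$

Theorem 2 now gives (1). Theorem 3 gives (2), with $\log_2W\sqrt{\ln(1/\delta)}$ in place of $\log_2^{1.5}W\ln(1/\delta)$.

Step 3 is what secures the dependence on $d$. Our analysis charges about $1/\gamma=\Theta(\rho^2)$ for each unit that $y_t$ moves. Averaging scales the movement caused by noise by $\gamma$, and the two factors cancel. Low-pass filtering of privacy noise appears in [12], and tracking bounds based on contraction and path length appear in [13], [14]. To our knowledge, the coupling of Steps 3 and 4 and the resulting proof of Lemma 5 are new.

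Compared with [1] and [2], the induction that verifies an accuracy schedule becomes the one-line invariant (5) below. The parameters $C_0,C_1,C_W,\eta_t$ of [1] disappear, and the algorithm needs neither $T$ nor $\beta$. With zero noise, Lemma 5 also removes the additive $\mu D^2\rho^4$ term from the bound of [2]. The supplement of [1] was not available to us, so the comparison with [1] rests on its printed algorithm and statements.

Finally, some repair of that algorithm is unavoidable. It uses the same $\alpha$, sets $C_0=625\rho^4$, and queries the oracle in the direction $\sum_{s\le t}x_s+C_0x_1-\hat g_t/\mu$. The intended direction is presumably the gradient of the objective in [1, eq. (18)],

$$\nabla\hat J_t(x_t)=\hat g_t+\mu\sum_{s\le t}(x_t-x_s)+C_0\mu(x_t-x_1).$$

**Proposition 1.** Fix $W=2$, $\epsilon=1/2$ and $\delta=\beta=1/4$. For every $d$ there is an instance with $L=\mu=D=c=1$ on which the following hold with probability $1-O(1/d)$, under either noise option.

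- (i) Algorithm 2 of [1] has $\mathrm{Regret}(T)\ge T/6$ for all $T$.
- (ii) With direction $\nabla\hat J_t(x_t)$, it has $\mathrm{Regret}(d^2)\ge d^2/6$.

At $T=d^2$, both (1) and (2) are $O(d\ln^2d)$, so both versions violate them. Part (ii) concerns the bounds as stated for all $T\ge W$. It makes no claim about $T\to\infty$ with $d$ fixed.

## IV. Conclusion

The privacy and regret guarantees stated by Lou and Cheung hold for an algorithm made of three moving averages. Since the oracle radius follows the observed movement of the averaged target, the regret bound is deterministic. Probability enters the regret analysis only through one weighted average of the noise.

## Appendix

Parts A–E prove Theorems 1–3. Part F is independent of them.

### A. Proof of Lemma 1

Let

$$\tilde f_t(x)=f_t(x_t)+\langle\nabla f_t(x_t),x-x_t\rangle+\tfrac\mu2\|x-x_t\|^2,$$

so that $\tilde f_t\le f_t$ on $\mathcal P$. Up to a constant, $\sum_{s\le t}\tilde f_s(x)$ equals $\frac{\mu t}2\|x-q_t\|^2$. Its minimum $M_t$ over $\mathcal P$ is therefore attained at $\Pi q_t$. With $M_0=0$,

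$$M_t\ge M_{t-1}+\tilde f_t(\Pi q_t)\ge M_{t-1}+f_t(x_t)-L\|x_t-\Pi q_t\|.$$

Summing and using $M_T\le\min_{\mathcal P}\sum_{t\le T}f_t$ gives the first claim.

Put $a_t=x_t-\nabla f_t(x_t)/\mu$. Then $q_t$ is the average of $a_1,\dots,a_t$, and $q_t-q_{t-1}=(a_t-q_{t-1})/t$. Both $a_t$ and $q_{t-1}$ lie within $L/\mu$ of $\mathcal P$. Hence $\|q_t-q_{t-1}\|\le(D+2L/\mu)/t$. ∎

### B. Proof of Lemma 2

This is a noise-shifting argument in the spirit of [5], [8]. Let the two sequences differ at $i\in(T-W,T]$, and condition on all $n_I$ with $i\notin I$. The remaining noise is not used before round $i$. Thus $x_1,\dots,x_i$ are fixed and common to both runs. The vectors $v=\nabla f_i(x_i)$ and $v'=\nabla f_i'(x_i)$ are then fixed too, and $\|v-v'\|\le2L$.

For $i\le t\le T$, exactly one node $I\in\mathcal D_t$ contains $i$, and

$$\hat g_t=(v+n_I)+\sum_{s\le t,\ s\ne i}\nabla f_s(x_s)+\sum_{J\in\mathcal D_t\setminus\{I\}}n_J .$$

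By induction on $t$, the output is a function of $Y=(v+n_I)_{I\ni i}$. In the other run it is the same function of $Y'=(v'+n_I)_{I\ni i}$. It suffices to prove the privacy inequality for $Y,Y'$ and average over the conditioning.

*Option I.* The ratio of the two densities is at most $e^{m\|v-v'\|/\theta}\le e^\epsilon$.

*Option II.* Write $\lambda=\ln(1/\delta)$. The log density ratio, evaluated at $Y$, has law $\mathcal N(\eta^2/2,\eta^2)$, where

$$\eta=\frac{\sqrt m\,\|v-v'\|}\sigma\le\frac\epsilon{\sqrt{2(\epsilon+\lambda)}}\le\sqrt{2(\epsilon+\lambda)}-\sqrt{2\lambda}.$$

Thus $\eta^2/2+\eta\sqrt{2\lambda}\le\epsilon$. By the Gaussian tail bound, the density ratio exceeds $e^\epsilon$ with probability at most $e^{-\lambda}=\delta$. This gives the privacy inequality. ∎

### C. Proof of Lemma 3

Set $(S,\kappa)=(2\theta d\sqrt m,\,1)$ under Option I and $(S,\kappa)=(\sigma\sqrt{8md},\,2)$ under Option II. It suffices to show that

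$$\mathbb E\exp\big((\|z_t\|/S)^\kappa\big)\le4\quad\text{for every }t.$$

Indeed, $Z_T$ is a convex combination of the $\|z_t\|$, so Jensen's inequality gives the same bound for $Z_T$. Markov's inequality then gives $\Pr[Z_T>S\ln^{1/\kappa}(4/\beta)]\le\beta$.

*Option I.* We use the hyperbolic cosine, as in Pinelis [15]. The function $s\mapsto\cosh\sqrt s=\sum_js^j/(2j)!$ is convex on $[0,\infty)$. Expanding $\|a\pm b\|^2$ and using $|\langle a,b\rangle|\le\|a\|\|b\|$ therefore gives

$$\cosh\|a+b\|+\cosh\|a-b\|\le\cosh(\|a\|+\|b\|)+\cosh(\|a\|-\|b\|)=2\cosh\|a\|\cosh\|b\|.$$

The $n_I$ are independent and symmetric, so

$$\mathbb E\cosh(\|z_t\|/S)\le\prod_{I\in\mathcal D_t}\mathbb E\cosh(\|n_I\|/S).$$

The Gamma moments satisfy $\mathbb E\|n_I\|^k=\theta^kd(d+1)\cdots(d+k-1)\le k!\,(\theta d)^k$. Each factor is thus at most $\sum_{j\ge0}(4m)^{-j}=(1-\frac1{4m})^{-1}$. By $e^s\le2\cosh s$ and Bernoulli's inequality,

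$$\mathbb Ee^{\|z_t\|/S}\le2\big(1-\tfrac1{4m}\big)^{-2m}\le4.$$

*Option II.* The coordinates of $z_t$ are independent centered Gaussians of variance at most $2m\sigma^2$. Hence $\mathbb Ee^{\|z_t\|^2/S^2}\le(1-\frac1{2d})^{-d/2}\le\sqrt2$. ∎

### D. Proof of Lemma 4

(a) Expand $\|x-y\|^2$ about $\Pi y$ and use $\langle x-\Pi y,\Pi y-y\rangle\ge0$.

(b) Put $u=\Pi y'$, $a=\Delta(x,y)$, $b=\Delta(u,y)$ and $h=\|y-y'\|$. By (a), $\|x-u\|\le a+b$. Therefore

$$\Delta(x,y')^2=a^2-b^2+2\langle x-u,y-y'\rangle\le a^2-b^2+2(a+b)h=(a+h)^2-(b-h)^2.$$

(c) By (a), $\Pi y$ lies within distance $r$ of $x$. The first oracle property gives

$$2\langle p-x,x-y\rangle\le2\langle\Pi y-x,x-y\rangle=-\Delta(x,y)^2-\|\Pi y-x\|^2.$$

Expanding the square and using the second oracle property,

$$\Delta(x+\alpha(p-x),y)^2\le(1-\alpha)\Delta(x,y)^2+\alpha^2\rho^2r^2\le(1-2\gamma)r^2\le(1-\gamma)^2r^2.\qquad∎$$

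### E. Proof of Lemma 5

We have $\Delta(x_1,y_1)=0=r_1$. If $\Delta(x_t,y_t)\le r_t$, then Lemma 4(b) and (c) give

$$\Delta(x_{t+1},y_{t+1})\le(1-\gamma)r_t+\|y_{t+1}-y_t\|=r_{t+1}.\tag{5}$$

So $\Delta(x_t,y_t)\le r_t$ for all $t$. Put $b_t=\|y_t-q_t\|$ and $w_t=\|\hat q_t-q_t\|=\|z_t\|/(\mu t)$. By Lemma 4(a) and (b),

$$\|x_t-\Pi q_t\|\le\Delta(x_t,q_t)\le r_t+b_t.\tag{6}$$

Steps 3 and 4 and the triangle inequality give

$$\|y_{t+1}-q_t\|\le(1-\gamma)b_t+\gamma w_t,\qquad r_{t+1}\le(1-\gamma)r_t+\gamma(b_t+w_t).$$

Hence the potential $\Phi_t=r_t+2\|y_t-q_{t-1}\|$ satisfies

$$\Phi_{t+1}+\gamma(r_t+b_t)\le r_t+2b_t+3\gamma w_t\le\Phi_t+2\|q_t-q_{t-1}\|+3\gamma w_t.$$

Since $\Phi_1=0$ and $\Phi_{T+1}\ge0$, summing yields

$$\sum_{t\le T}(r_t+b_t)\le\frac2\gamma\sum_{t\le T}\|q_t-q_{t-1}\|+\frac{3H_TZ_T}\mu.$$

Now apply (6) and Lemma 1, with $2/\gamma=25\rho^2$. ∎

### F. Proof of Proposition 1

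Let $\mathcal P$ be the segment from $0$ to the first unit vector $e_1\in\mathbb R^d$. Take $x_1=0$ and $f_t(x)=\frac12\|x-e_1\|^2$. Then $L=\mu=D=c=1$, $\alpha=1/(5d)$ and $C_0=625d^2$. Identify each $x_t$ with its first coordinate.

For any radius, one step increases $x_t$ by at most $\alpha$. If the query direction has positive first coordinate, the step does not increase $x_t$, by the first oracle property with $u=x_t$.

Let $\zeta_t$ be the first coordinate of $z_t$. The vector $z_t$ is a sum of at most two node noises, whose scale parameters in [1] do not depend on $d$. For a rotation-invariant vector $n$,

$$\mathbb E\langle n,e_1\rangle^6=\frac{15\,\mathbb E\|n\|^6}{d(d+2)(d+4)}.$$

Thus $\mathbb E\zeta_t^6=O(d^3)$ under either option. By Markov's inequality, $|\zeta_t|<\max(d,\sqrt t)$ holds for all $t$, except with probability

$$O(d^3)\sum_{t\ge1}\min(d^{-6},t^{-3})=O(1/d).$$

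Assume that it holds.

(i) The printed direction has first coordinate $t-\zeta_t$, which is positive for $t\ge d$. Hence $x_t\le d\alpha=1/5$ for all $t$.

(ii) The corrected direction has first coordinate $(t+C_0)x_t-t+\zeta_t$. If $t\le d^2$ and $x_t\ge1/5$, this is at least $125d^2-d^2-d>0$. Hence $x_t\le1/5+\alpha\le2/5$ for all $t\le d^2$.

In both cases each round considered costs at least $\frac12(3/5)^2>1/6$, whereas the fixed decision $e_1$ costs nothing. ∎
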